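# A Logarithmic Barrier for Bias Reduction by Bandwidth Extrapolation in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators with different bandwidths can be combined so that a bias term of order $h$ cancels. We ask for which laws of a Hilbert space valued covariate this improves the worst case pointwise bias over linear regression functions of norm one. Let $L(h)$ be the small ball probability. For the uniform kernel and any fixed weights and bandwidth ratios, we find an exponent $q$ such that, at almost every point, a bias of order $h/\log^q(1/(hL(h)))$ is possible only where the law has a density on a finite-dimensional Lipschitz graph. Nothing is assumed about the law. Almost everywhere else, the gain along a sequence of bandwidths is therefore at most logarithmic. An infinite-dimensional example shows that a logarithmic gain can occur. For nonincreasing Lipschitz kernels on $[0,1]$ with $K(1)>0$ we prove two further almost everywhere results. No power of $h$ is gained where $L$ is rapidly varying. Where $L$ is exponentially small, even a bias $o(h)$ is impossible, also with bounded weights that depend on the law, the point and the bandwidth.

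## 1 Introduction

The bias of a kernel estimator limits its accuracy and displaces the confidence intervals built on it. A classical remedy is to compute the estimator for several bandwidths and to extrapolate to bandwidth zero. The result is again a linear smoother, and it uses the covariates only through their distances to the point of interest.

For real and vector valued data this idea goes back at least to Schucany and Sommers (1977). Cheng et al. (2018) obtain the weights from a linear model in the bandwidth. Okuno and Shimodaira (2020) extrapolate nearest neighbour estimators, and Cao et al. (2022) regress directly on the distance. Cattaneo et al. (2025) show that distance based methods lose accuracy at irregular boundaries in the plane.

Kernel methods for functional covariates are described in Ferraty and Vieu (2006), and lower bounds in terms of small ball probabilities are given in Mas (2012). Ferraty et al. (2007) derive a bias term of order $h$, assuming that
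$$\varphi(s)=E[r(\mathcal X)-r(\chi)\mid \|\mathcal X-\chi\|=s]$$
is differentiable at zero. Birke and Greger (2025) assume a second derivative and remove this term by extrapolation, with the aim of a bias $O(h^2)$. But $\varphi$ depends on the design as well as on the regression function $r$. This leaves open for which designs the method works, even when $r$ is linear.

For linear $r$, the bias is governed by the centres of mass of small balls, which have been studied in geometric measure theory; see Mattila and Preiss (1995). The closest result is due to Mayboroda and Volberg (2009). They show that a measure on $\mathbb R^d$ with positive and finite upper $N$-dimensional density is rectifiable if a square function of these centres of mass is finite. Villa (2019) proves the converse. Azzam et al. (2016) derive rectifiability of doubling measures from their distance to flat measures. All these results assume some form of finite dimension, which is not available for functional data. In a Hilbert space even the Lebesgue density theorem fails (Preiss, 1981).

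In this paper finite dimension is a conclusion. Our main result, Theorem 3.2, concerns the uniform kernel, an arbitrary fixed extrapolation scheme and an arbitrary law on a separable Hilbert space. Consider the points at which the worst case bias is smaller than $h$ by a sufficiently high power of $\log(1/(hL_\chi(h)))$. On this set the law is a sum of densities on finite-dimensional Lipschitz graphs. The logarithm has the order of $\log n$ for the usual bandwidths, and a condition of logarithmic size cannot be avoided. Compared with Mayboroda and Volberg (2009) we need faster decay. In return we allow signed combinations and assume neither a dimension nor density bounds nor doubling.

Section 2 introduces the estimators. Section 3 states the results, including two for the kernels used by Birke and Greger (2025), and Section 4 gives examples. The proofs are in the appendix. They use the flatness numbers of Jones (1990) and borrow three further ideas: Gaussian tilting as in stochastic localisation (Eldan, 2013), successive refinement of a Gaussian source (Equitz and Cover, 1991), and a trace inequality modelled on the monotonicity formula for varifolds (Allard, 1972).

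## 2 A general class of bias reduced estimators

Let $(Y_k,\mathcal X_k)$, $k=1,\dots,n$, be i.i.d. with $E[Y_k\mid\mathcal X_k]=r(\mathcal X_k)$. The covariates take values in a separable real Hilbert space $\mathcal E$ and have law $\mu$. We write $\mathbb B(\chi,h)$ for the closed ball and $L_\chi(h)=\mu(\mathbb B(\chi,h))$. Points $\chi$ lie in the support of $\mu$, and "almost every" refers to $\mu$.

### 2.1 Definition and first properties

We consider
$$\hat r_h(\chi)=\frac{\sum_kY_kK(\|\mathcal X_k-\chi\|/h)}{\sum_kK(\|\mathcal X_k-\chi\|/h)},\qquad \hat r_B(\chi)=\sum_{i=1}^Bg_i\,\hat r_{C_ih}(\chi),$$
and use the following assumptions.

- $A_1$: $K$ is positive, nonincreasing and Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and $K(0)=1$.
- $A_1'$: $K=I_{[0,1]}$.
- $A_2$: The numbers $1\le C_1<\dots<C_B$ and the real weights $g_i$ are fixed, and $\sum_ig_i=1$.

Assumption $A_2$ covers the uncorrected estimator, Richardson extrapolation of any order, and the least squares weights of Birke and Greger (2025). Put
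$$T_h(\chi)=\frac{\int yK(\|y-\chi\|/h)\,\mu(dy)}{\int K(\|y-\chi\|/h)\,\mu(dy)},\qquad b_h(\chi)=\sum_{i=1}^Bg_iT_{C_ih}(\chi)-\chi .$$

By the *bias* we mean the almost sure limit of $\hat r_B(\chi)-r(\chi)$ as $n\to\infty$ with $h$ fixed. Under $A_1'$, with $0/0=0$ and $r$ locally bounded, it differs from $E\hat r_B(\chi)-r(\chi)$ by $O(e^{-nL_\chi(h)})$.

For $r=\langle\theta,\cdot\rangle$ the bias is $\langle\theta,b_h(\chi)\rangle$. Hence $\|b_h(\chi)\|$ is the worst case bias over $\|\theta\|\le1$, and it is always $O(h)$. If $r$ has a Lipschitz gradient, the bias is $\langle\nabla r(\chi),b_h(\chi)\rangle+O(h^2)$.

### 2.2 The finite-dimensional part of a design

A *Lipschitz graph of dimension* $N\ge0$ is a set $\{v+f(v):v\in V\}$, where $V$ is an $N$-dimensional subspace and $f:V\to V^\perp$ is Lipschitz. We call a Borel subset $E$ of such a graph a *piece* if $\mu|_E$ has a density with respect to the Hausdorff measure $\mathcal H^N$.

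Let $\mathcal M$ be a countable union of pieces, of any dimensions, that has maximal measure. It is unique up to null sets. We call it the *finite-dimensional part* of the design. The following fact is standard.

**Proposition 2.1.** *Under $A_1$, for almost every $\chi\in\mathcal M$ there are an integer $N\ge0$ and $c>0$ with $L_\chi(h)\sim ch^N$, and $\|T_h(\chi)-\chi\|=o(h)$.*

So on $\mathcal M$ there is almost everywhere no term of order $h$ to remove. Suppose that, near $\chi$, the law has a positive $\delta$-Hölder density on a finite-dimensional $C^{1,\delta}$ submanifold without boundary, where $0<\delta\le 1$. Then the same calculation gives $\|b_h(\chi)\|=O(h^{1+\delta})$ for every scheme.

## 3 Limits of Bias Reduction in Nonparametric Functional Data Analysis

### 3.1 Exponentially small balls

In the first result the weights may be chosen with knowledge of $\mu$, $\chi$ and $h$. For $G\ge1$ let
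$$b_h^*(\chi)=\min\Big\{\Big\|\sum_ig_iT_{C_ih}(\chi)-\chi\Big\|:\ \sum_ig_i=1,\ \sum_i|g_i|\le G\Big\}.$$

**Theorem 3.1.** *Assume $A_1$, and fix $1\le C_1<\dots<C_B$, $G\ge1$ and $\kappa>0$. There is $\eta>0$, depending only on these constants and on $K$, such that for every law $\mu$ and almost every $\chi$,*
$$\limsup_{h\to0}\frac{b_h^*(\chi)}h<\eta\quad\Longrightarrow\quad\log\frac1{L_\chi(h)}=O(h^{-\kappa}).$$

In particular, at almost every point where $L_\chi(h)\le\exp(-h^{-\alpha})$ for some $\alpha>0$ and arbitrarily small $h$, no bounded weights give a worst case bias $o(h)$.

### 3.2 Arbitrary designs

For $h<1$ define
$$\Lambda_\chi(h)=\log\frac1{hL_\chi(h)}.$$
If $h$ balances a squared bias $h^4$ against a variance $1/(nL_\chi(h))$, then $\Lambda_\chi(h)$ has the order of $\log n$. The same holds for any other positive power of $h$.

**Theorem 3.2.** *Assume $A_1'$ and $A_2$. There is $q<\infty$, depending only on the $C_i$ and $g_i$, such that for every law $\mu$, almost every $\chi$ with*
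$$\|b_h(\chi)\|=O\big(h\,\Lambda_\chi(h)^{-q}\big),\qquad h\to0,$$
*belongs to $\mathcal M$. Equivalently,*
$$\limsup_{h\to0}\ \Lambda_\chi(h)^q\,\frac{\|b_h(\chi)\|}h=\infty\qquad\text{for almost every }\chi\notin\mathcal M .$$

Example 4.3 shows that the statement is false for $q\le1/4$, whatever the scheme.

### 3.3 General kernels

Ferraty et al. (2007) and Birke and Greger (2025) assume that $\tau_{0,\chi}(s)=\lim_{h\to0}L_\chi(sh)/L_\chi(h)$ exists. This limit is monotone and multiplicative. It is therefore either a power $s^\gamma$, which means finite local dimension, or it satisfies

- $A_3$: $\tau_{0,\chi}(s)=0$ for all $0<s<1$.

**Theorem 3.3.** *Assume $A_1$ and $A_2$. For every law $\mu$ and almost every $\chi$ at which $A_3$ holds,*
$$\limsup_{h\to0}h^{-1-\delta}\|b_h(\chi)\|=\infty\qquad\text{for all }\delta>0.$$

For individual regression functions we obtain the following consequence.

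**Corollary 3.4.** *Assume $A_2$. Let $\Theta_\chi$ be the set of $\theta\in\mathcal E$ such that, for $r=\langle\theta,\cdot\rangle$, the bias of $\hat r_B(\chi)$ is $O(h^{1+\delta})$ for some $\delta>0$. Then $\Theta_\chi$ is meagre*

1. *under $A_1'$, for almost every $\chi\notin\mathcal M$;*
2. *under $A_1$, for almost every $\chi$ at which $A_3$ holds.*

At these points, the order $h^2$ in Theorem 3.3 of Birke and Greger (2025) is thus available only for a meagre set of linear regression functions.

**Remark 3.5.** The lower bounds hold along a sequence of bandwidths. This cannot be avoided, since a law may look finite-dimensional over long ranges of scales. The set $\Theta_\chi$ depends on $\chi$, and we make no claim about the bias for one fixed $r$ averaged over $\chi$.

## 4 Examples

The curves simulated by Birke and Greger (2025) form a smooth three-parameter family, for which $\mu(\mathcal M)=1$. The following designs have $\mu(\mathcal M)=0$.

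**Example 4.1 (Scores with densities).** Let $(e_j)$ be an infinite orthonormal sequence, and suppose that $(\langle\mathcal X,e_j\rangle)_{j\le d}$ has a Lebesgue density for every $d$. A Lipschitz graph of dimension $N$ projects to a null set in $\mathbb R^{N+1}$, so $\mu(\mathcal M)=0$. This covers every Gaussian law of infinite rank, however fast its eigenvalues decay, and every law that is absolutely continuous with respect to one.

Suppose that $\mathcal X$ is a Brownian motion in $L^2[0,1]$ plus an arbitrary independent process. Anderson's inequality then gives $L_\chi(h)\le\exp(-c/h^2)$ for small $h$; see Li and Shao (2001). So Theorem 3.1 also excludes a worst case bias $o(h)$.

**Example 4.2 (A change point).** Let $\mathcal X=I_{[0,U]}\in L^2[0,1]$ with $U$ uniform on $(0,1)$. For almost every $\chi$ and small $h$ we have $L_\chi(h)=2h^2$ and, under $A_1'$, $\|T_h(\chi)-\chi\|=h/\sqrt6$. Proposition 2.1 gives $\mu(\mathcal M)=0$. The lower bound of Theorem 3.2 therefore holds although the small ball probability is an exact power.

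**Example 4.3 (Random phases).** Let
$$\mathcal X(t)=\sqrt2\sum_{j\ge1}2^{-j}\cos(2\pi jt+\vartheta_j)\in L^2[0,1]$$
with independent uniform phases. Then $A_3$ holds at every $\chi$, so $\mu(\mathcal M)=0$. Under $A_1'$ and $A_2$, however,
$$\|b_h(\chi)\|=O\big(h/\sqrt{\log(1/h)}\big)=O\big(h\,\Lambda_\chi(h)^{-1/4}\big).$$
A logarithmic gain is thus possible in infinite dimension. The proof is in Section A.5.

## 5 Concluding remarks

Whether bandwidth extrapolation can succeed depends on the design and not only on the smoothness of $r$. Off the finite-dimensional part, a fixed scheme with the uniform kernel gains at most a logarithmic factor, in the sense of Theorem 3.2. Estimators that use the directions $\mathcal X_k-\chi$ are not subject to our bounds. Examples are those of Berlinet et al. (2011) and Jirak et al. (2025).

We have not determined the smallest possible $q$. It also remains open whether Theorem 3.2 holds for all kernels in $A_1$, and what happens in Banach spaces.

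## A Appendix: Proofs

Throughout, $C$ denotes constants that depend only on $K$, the $C_i$ and $G$. For fixed weights, $G=\sum_i|g_i|$. The maps $L_x(h)$ and $T_h(x)$ are Borel in $x$ and right continuous in $h$, so the sets defined by our hypotheses are Borel.

### A.1 Proof of Proposition 2.1

Let $E$ be a piece of dimension $N$. The case $N=0$ is clear. Otherwise $\mu|_E$ is the image of a measure $p(v)\,dv$ under $F(v)=v+f(v)$.

Almost every point of $E$ has the form $x=F(v)$, where $p(v)>0$, $v$ is a Lebesgue point of $p$, and $F$ is differentiable at $v$ (Rademacher's theorem). The preimage of $\mathbb B(x,h)$ lies between the ellipsoids $\{w:\|F'(v)(w-v)\|\le h(1\pm o(1))\}$. Hence $\mu|_E$ gives this ball the mass $ch^N(1+o(1))$. By symmetry of the ellipsoids, its first moment about $x$ is $o(h^{N+1})$.

Moreover, $\mu(\mathbb B(x,h)\setminus E)=o(h^N)$ for $\mathcal H^N$-almost every $x\in E$ (Federer, 1969, 2.10.19). This proves the claim under $A_1'$. Every kernel in $A_1$ is a mixture of the kernels $I_{[0,u]}$, $0<u\le1$, which gives the general case. $\Box$

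### A.2 Proof of Theorem 3.1

**Lemma A.1.** *There is a constant $C_*\ge 1$ with the following property. Let $0<\eta\le1/2$, $h>0$ and $D\ge\eta^{-2}$. Let $S$ be a finite set whose points have mutual distances greater than $C_*\eta h$. Suppose that every $x\in S$ satisfies $L_x(h)\ge e^{-D}$, and $b^*_{h'}(x)\le\eta h'$ for all $h'\in[h,2h]$. Then*
$$\log|S|\le C_*D\log(1/\eta).$$

*Proof.* We rescale so that $h=1$.

*Step 1: a homogeneous subset.* On $[1,\infty)$ the function $v\mapsto\log L_x(\sqrt v)$ is nondecreasing, with values in $[-D,0]$. By the Hardy–Littlewood maximal inequality, for each $x\in S$ at least half of all $h'\in[1,2]$ satisfy
$$L_x\big(\sqrt{R_i^2+u}\big)\le L_x(R_i)\,e^{CDu}\quad\text{for all }u\ge0\text{ and all }i,\qquad R_i=C_ih'.\tag{A.1}$$
By Fubini's theorem, one $h'$ works for half of the points. Keeping a fraction $(D+2)^{-B}$ of these, we may assume that $l_i\le L_x(R_i)\le el_i$, with $l_i$ independent of $x$. Since $L_x(1)\ge e^{-D}$, some ball of radius one contains a fraction $e^{-D}$ of the remaining points. Call the resulting set $S'$. Then $|S'|\ge e^{-CD}|S|$.

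*Step 2: a sub-Gaussian measure on $S'$.* Let $D\le\lambda\le D/\eta^2$. Then both $\eta^2$ and $\lambda^{-1/2}$ are at most $D/\lambda$. Put
$$F(\lambda)=\max_{c\in\mathcal E}\sum_{x\in S'}e^{-\lambda\|x-c\|^2}.$$
The maximum is attained at a point $c$ of the convex hull of $S'$. Let $\pi(x)=e^{-\lambda\|x-c\|^2}/F(\lambda)$ and $V=E_\pi\|x-c\|^2$. Comparing $c$ with $c+z$ gives $E_\pi e^{2\lambda\langle z,x-c\rangle}\le e^{\lambda\|z\|^2}$ for all $z$. Therefore
$$\pi(|\langle z,x-c\rangle|\ge u)\le2e^{-\lambda u^2/\|z\|^2},\qquad E_\pi|\langle z,x-c\rangle|\le\|z\|\lambda^{-1/2}.\tag{A.2}$$

*Step 3: $V\le CD/\lambda$.* Fix $i$. Draw $x$ from $\pi$, and then $y$ from the law proportional to $K(\|y-x\|/R_i)\mu(dy)$. Call the joint law $P_i$ and put $\xi=\langle y-c,x-c\rangle$. Note that $\|y-c\|\le R:=2C_B+2$. If $|\xi|<2u$, then $y$ belongs to
$$U=\{y:\ \|y-c\|\le R,\ \|y-c\|^2\le R_i^2+4u\}.$$

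Let $W=2V+4R\lambda^{-1/2}$. For fixed $y\in U$, (A.2) and Markov's inequality show that $\|y-x\|^2\le\|y-c\|^2+W$ with $\pi$-probability at least $1/2$. By Fubini's theorem and (A.1), $\mu(U)\le2el_ie^{CD(4u+W)}$.

The density of $P_i$ with respect to $\pi\otimes\mu$ is at most $C/l_i$. Using (A.2) again,
$$P_i(u\le|\xi|<2u)\le C\exp\big(CD(4u+W)-\lambda u^2/R^2\big).$$
Let $u_0=C(D/\lambda+\sqrt{DV/\lambda})$ with a large enough constant. For $u\ge u_0$ the exponent is at most $-\lambda u^2/(2R^2)\le-(u/u_0)^2$. Summing over $u=2^ku_0$ gives $E_i|\xi|\le Cu_0$.

Each $x$ lies within $2\eta$ of an affine combination of the $T_{R_i}(x)$ whose coefficients are bounded by $G$. We subtract $c$, take the inner product with $x-c$ and average over $\pi$. This yields
$$V\le2\eta\sqrt V+G\sum_iE_i|\xi|\le C\big(D/\lambda+\sqrt{DV/\lambda}\big),$$
and hence $V\le CD/\lambda$.

*Step 4: conclusion.* By Jensen's inequality, $F(2\lambda)\ge F(\lambda)e^{-\lambda V}\ge F(\lambda)e^{-CD}$. Also $F(D)\ge e^{-D}|S'|$. After at most $C\log(1/\eta)$ doublings we reach some $\lambda\in[D/(2\eta^2),D/\eta^2]$ with
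$$F(\lambda)\ge|S|\,e^{-CD\log(1/\eta)}.$$
For this $\lambda$, half of the mass of $\pi$ lies within $\sqrt{2V}\le C\eta$ of $c$. If $C_*$ is large, that ball contains only one point of $S$. Hence $F(\lambda)\le2$. $\Box$

To prove the theorem, choose $\eta$ so small that $2C_*\eta<1$ and $2C_*\log(1/\eta)\le(2C_*\eta)^{-\kappa}$. By inner regularity, it suffices to consider a compact subset $S_0$ of the support on which $b_h^*\le\eta h$ for all $h\le2h_0$. For large $D_0\ge\eta^{-2}$ we have $L_x(h_0)\ge e^{-D_0}$ on $S_0$. Put
$$h_k=(2C_*\eta)^kh_0,\qquad D_k=(2C_*\log(1/\eta))^kD_0.$$

Suppose that $L_x(h_k)\ge e^{-D_k}$ on a Borel set $S_k\subset S_0$. By Lemma A.1, $S_k$ splits into at most $e^{D_{k+1}/2}$ Borel cells of diameter at most $h_{k+1}$. We remove the cells of measure less than $e^{-D_{k+1}}$. On the remaining set $S_{k+1}$ we have $L_x(h_{k+1})\ge e^{-D_{k+1}}$.

The total measure removed is at most $\sum_{k\ge 1}e^{-D_k/2}$, which is arbitrarily small for large $D_0$. On $\bigcap_kS_k$ the conclusion holds, because $D_{k+1}=O(h_k^{-\kappa})$. $\Box$

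### A.3 Proof of Theorems 3.2 and 3.3

The proof rests on two inequalities. Lemma A.2 bounds the decay rate of $L_x$ by a local linear dimension. Lemma A.3 bounds the linear dimension at much smaller scales by that decay rate. Both have leading constant one, so they can be iterated over all scales.

**Setting.** Let $a\ge200$ be an integer, chosen large in terms of $K$, the $C_i$ and $G$ only, and let $q=20a$. By inner regularity it suffices to consider a compact subset $A$ of the support and an integer $j$ such that, for all $x\in A$ and $h<1/j$, one of the following holds.

- *Case I.* $A_1'$ holds and $\|b_h(x)\|\le jh\Lambda_x(h)^{-q}$. We must show that $\mu(A\setminus\mathcal M)=0$.
- *Case II.* $A_3$ holds at $x$ and $\|b_h(x)\|\le jh^{1+\delta}$, with a fixed $0<\delta\le1/10$. We must show that $\mu(A)=0$.

We use the logarithmic scale $h=e^{-s}$. For fixed $x\in A$ put
$$Z(s,z)=\int K(e^s\|y-z\|)\,\mu(dy),\qquad H(s)=-\log Z(s,x).$$
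The function $H$ is nonnegative and nondecreasing, and $|H(s)+\log L_x(e^{-s})|\le C$. By Theorem 3.1 we may discard a null set and assume that $H(s)\le e^{o(s)}$.

Let $\Lambda(s)=s+H(s)$ in Case I and $\Lambda(s)=e^{\delta s/q}$ in Case II. In both cases, for large $s$,
$$s+H(s)\le\Lambda(s),\qquad\|b_{e^{-s}}(z)\|\le je^{-s}\Lambda(s-1)^{-q}\quad\text{for }z\in A\cap\mathbb B(x,e^{-s}).\tag{A.3}$$
In Case I this uses $L_z(e^{-s})\le L_x(e^{-s+1})$.

Define
$$\beta_N(t)=e^t\inf_{\dim V\le N}\ \sup_{z\in A\cap\mathbb B(x,e^{-t})}\operatorname{dist}(z-x,V),\qquad d_\ell(t)=\min\{N:\beta_N(\lfloor t\rfloor)<e^{-3\ell}\},$$
where $V$ runs over linear subspaces and $\ell$ is a positive integer. By compactness, $d_\ell(t)$ is finite and $\beta_N(t)$ is upper semicontinuous in $x$. Note that $d_\ell\le d_{2\ell}$.

We will use the following fact twice.

(A.4) *If $\beta_{N-1}(t)>\beta>0$, there are linearly independent $z_1,\dots,z_N\in(A-x)\cap\mathbb B(0,e^{-t})$ whose dual basis, within their span, satisfies $\|z_k^*\|\le e^t/\beta$.*

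Indeed, choose the $z_k$ so that they span a parallelepiped of maximal volume. Each $z_k$ is then at distance more than $\beta e^{-t}$ from the span of the others, since otherwise it could be replaced by a farther point.

#### Flatness bounds the decay of small balls

**Lemma A.2.** *For almost every $x\in A$ and all large $\ell$, the following holds. If $2\le s\le s'\le2e^\ell$, if $N_*\le e^\ell$ is an integer, and if $d_\ell\le N_*$ on $[s-2,s']$, then*
$$H(s')-H(s)\le\int_s^{s'}d_\ell(t)\,dt+60(N_*+\ell).$$

*Proof.* Fix $\ell$, $N_*$ and integers $0\le t_0<t_1\le2e^\ell+1$. Put $\varsigma_t=e^{-t}/(20\sqrt{N_*+\ell})$.

Enumerate the affine hulls of finite subsets of a countable dense subset of $\mathcal E$. For $c\in\mathcal E$ and an integer $t$, consider those hulls $W$ with $\operatorname{dist}(z,W)<e^{-t-3\ell}$ for all $z\in A\cap\mathbb B(c,e^{-t}/2)$. Let $W(c,t)$ be the first one of least dimension. It depends measurably on $c$.

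We define a Markov chain starting from $c_{t_0}=y$. Given $c_t$, let $W=W(c_t,t)$ and let $\Pi$ be the orthogonal projection onto $W$. Then $c_{t+1}$ is Gaussian on $W$, with mean $\Pi c_t$ and variance $\varsigma_t^2-\varsigma_{t+1}^2$ in each direction. Let $\nu_y$ be the law of $c_{t_1}$.

Let $A'$ be the set of $x\in A$ with $d_\ell\le N_*$ on $[t_0,t_1)$, and fix $x\in A'$. Put $\gamma_t(c)=\exp(-\|x-c\|^2/(2\varsigma_t^2))$. Suppose that $\|c_t-x\|\le e^{-t}/2$. Then $\dim W\le d_\ell(t)$ and $\operatorname{dist}(x,W)\le e^{-t-3\ell}$. A Gaussian integration gives
$$\begin{aligned}E[\gamma_{t+1}(c_{t+1})\mid c_t]&=\exp\Big(-\dim W-\frac{\|\Pi x-\Pi c_t\|^2}{2\varsigma_t^2}-\frac{\operatorname{dist}(x,W)^2}{2\varsigma_{t+1}^2}\Big)\\&\ge\exp\big(-d_\ell(t)-e^{-2\ell}\big)\,\gamma_t(c_t).\end{aligned}$$

After reweighting by $\gamma_{t+1}$, the law of $c_{t+1}$ is Gaussian on $W$, with mean $\Pi x+e^{-2}(\Pi c_t-\Pi x)$ and variance at most $\varsigma_{t+1}^2$ in each direction. With probability at least $1-e^{-2\ell}$, such a vector lies within $5\varsigma_{t+1}\sqrt{N_*+\ell}=e^{-t-1}/4$ of its mean. It then lies in $\mathbb B(x,e^{-t-1}/2)$. Hence $\tilde\gamma_t=\gamma_tI_{\mathbb B(x,e^{-t}/2)}$ satisfies
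$$E[\tilde\gamma_{t+1}(c_{t+1})\mid c_t]\ge\exp\big(-d_\ell(t)-3e^{-2\ell}\big)\,\tilde\gamma_t(c_t).$$
Iterating, we obtain for every $y\in\mathbb B(x,e^{-t_0}/2)$
$$\nu_y\big(\mathbb B(x,e^{-t_1}/2)\big)\ge w(x):=\exp\Big(-\int_{t_0}^{t_1}d_\ell-50(N_*+\ell)-1\Big).$$

The measure $\nu_y$ does not depend on $x$. So Fubini's theorem gives
$$\int_{A'}w(x)\frac{L_x(e^{-t_0}/2)}{L_x(e^{-t_1})}\,\mu(dx)\le\int\mu(dy)\int\nu_y(dc)\int_{\mathbb B(c,e^{-t_1}/2)}\frac{\mu(dx)}{L_x(e^{-t_1})}\le1.$$
The last step uses $\mathbb B(c,e^{-t_1}/2)\subset\mathbb B(x,e^{-t_1})$.

The integrand on the left therefore exceeds $e^{4\ell}$ on a set of measure at most $e^{-4\ell}$. There are $O(e^{3\ell})$ triples $(N_*,t_0,t_1)$. By the Borel–Cantelli lemma, almost every $x$ avoids all these sets for large $\ell$. Taking $t_0=\lfloor s\rfloor-1$ and $t_1=\lceil s'\rceil$ proves the lemma. $\Box$

#### The decay of small balls bounds the linear dimension

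From now on $x\in A$ is fixed outside the null sets above. Let $c_i=\log C_i$, and define
$$\psi_0(s)=\frac\epsilon2e^{-\epsilon|s|},\qquad\psi(s)=\sum_ig_i\psi_0(s+c_i).$$
Since $\sum_ig_i=1$, we can fix $\epsilon\in(0,1/2]$, depending only on the $C_i$ and $G$, such that
$$\psi_0/2\le\psi\le2\psi_0,\qquad|\psi'|\le\psi.$$
Thus $\psi$ is a probability density, although the $g_i$ may be negative.

Write $m=a\ell$ and
$$I_m(t)=\int_{|s-t|\le m/10}\psi(s-t)\,dH(s).$$
We call $t$ *$\ell$-admissible* if $\Lambda(t-m/5)\ge e^{\ell/4}$ and $\Lambda(t+m/5)\le e^\ell$.

**Lemma A.3.** *Let $\ell$ be large, let $t$ be $\ell$-admissible, and let $t'\in[t+m,t+4m]$. If $N\ge 1$ and $\beta_{N-1}(t')>e^{-m/16}$, then*
$$N\le I_m(t)+\varepsilon_\ell .$$
*Here $\varepsilon_\ell=e^{-\ell}$ in Case I and $\varepsilon_\ell\to0$ in Case II. In particular, $d_{2\ell}(t')\le I_m(t)+\varepsilon_\ell$ if $t'$ is an integer.*

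*Proof.* Take $x=0$, and put $\rho=e^{-t'}$ and $\sigma=e^{-m/4}$. Choose $z_1,\dots,z_N$ by (A.4), and let $P$ be the orthogonal projection onto their span. Below, $s$ satisfies $|s-t|\le m/10$, so that $\rho e^s\le\sigma^3$.

*Step 1: smoothing.* Let $\omega$ be a smooth probability density supported in $[-\sigma,\sigma]$, with $\omega\le C/\sigma$ and $|\omega'|\le C/\sigma^2$. Put $\bar K(u)=\int\omega(v)K(e^vu)\,dv$. By $A_1$,

- $|\bar K'|\le C/\sigma$ everywhere;
- $|\bar K'|\le C$ on $(0,e^{-\sigma})$, and in Case I it vanishes there;
- $|\bar K''(u)|+|\bar K'(u)|/u\le C/\sigma^2$ for $u\ge\sigma/2$.

Let $\bar Z(s)$ and $\bar T(s)$ be $Z(s,0)$ and $T_{e^{-s}}(0)$ computed with $\bar K$. Define
$$k_s(y)=-\frac{\partial_s\bar K(e^s\|y\|)}{\bar Z(s)}\ge0,\qquad D(s)=\int k_s\,d\mu=-(\log\bar Z)'(s),$$
and the operator
$$J_sz=\int_{y\ne0}(y-\bar T(s))\frac{\langle y,z\rangle}{\|y\|^2}\,k_s(y)\,\mu(dy).$$
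We have
$$H(s-\sigma)\le-\log\bar Z(s)\le H(s+\sigma),\qquad\text{hence}\qquad\int_{|s-t|\le m/10}D\le e^\ell.\tag{A.5}$$

*Step 2: the trace inequality.* Put $f(s)=\operatorname{tr}(PJ_s)$. Then $|f|\le Ce^{-s}\int\|y\|^{-1}k_s\,d\mu\le C(D+1)$.

Let $p(s)=e^sP\bar T(s)$ and $u(s)=e^s\int Py\,k_s\,d\mu$. Then $\|p\|\le e^\sigma$ and $\|u\|\le e^\sigma D$. Since $\bar T'=-\int(y-\bar T)k_s\,d\mu$, we have $u=(1+D)p-p'$. Define
$$Q=D-\langle p,u\rangle+D\|p\|^2=D+\tfrac12(\|p\|^2)'-\|p\|^2.\tag{A.6}$$
The first expression shows that $D/2\le Q\le4D$. Moreover,
$$\begin{aligned}f&=\int\frac{\|Py\|^2}{\|y\|^2}k_s\,d\mu-\Big\langle p,\int\frac{e^{-s}y}{\|y\|^2}k_s\,d\mu\Big\rangle\\&\le D-\langle p,u\rangle+\|p\|\int\Big|\frac1{e^s\|y\|}-e^s\|y\|\Big|\,k_s\,d\mu .\end{aligned}$$

In the last integral, the region $e^s\|y\|\ge e^{-\sigma}$ contributes at most $C\sigma D$. The remaining region contributes nothing in Case I. In Case II it contributes at most $C\bar Z^{-1}\int_{e^s\|y\|<e^{-\sigma}}(1-e^s\|y\|)\,d\mu$. By $A_3$ this tends to zero as $\ell\to\infty$, uniformly in the $s$ considered. Therefore
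$$f\le Q+C\sigma D+\varepsilon_\ell',\tag{A.7}$$
where $\varepsilon'_\ell=0$ in Case I and $\varepsilon'_\ell\to0$ in Case II.

*Step 3: linearisation at good scales.* Let $F(s)$ be the larger of $Q(s)$ and the mean of $Q$ over $[s-3\sigma,s+3\sigma]$. A level $M\in[\sigma^{-1/8},\sigma^{-1/4}]$ will be chosen in Step 4. We call $s$ *good* if $F(s)\le M$. We claim that for good $s$ and $\|z\|\le\rho$,
$$\Big\|\int\omega(v)\big(T_{e^{-s-v}}(z)-T_{e^{-s-v}}(0)\big)dv-J_sz\Big\|\le C\rho\sigma^{1/2}.\tag{A.8}$$

To prove this, rescale so that $s=0$ and $\rho\le\sigma^3$. Let $S=\{e^{-2\sigma}<\|y\|\le e^{2\sigma}\}$. Goodness gives
$$\log\frac{Z(-2\sigma,0)}{Z(2\sigma,0)}\le\int_{-3\sigma}^{3\sigma}D\le12\sigma M.$$
As $K(1)>0$, it follows that $\mu(S)\le C\sigma M\bar Z$ and $\mu(\mathbb B(0,e^{2\sigma}))\le C\bar Z$. For $|v|\le\sigma$ we have $|K(e^v\|y-z\|)-\bar K(\|y\|)|\le I_S+C\sigma I_{\mathbb B(0,1)}$. Hence
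$$Z(v,z)=\bar Z\,(1+O(\sigma M)),\qquad T_{e^{-v}}(0)=\bar T+O(\sigma M).$$

With $\Delta_v(y)=K(e^v\|y-z\|)-K(e^v\|y\|)$ there is the exact identity
$$T_{e^{-v}}(z)-T_{e^{-v}}(0)=\int\frac{y-T_{e^{-v}}(0)}{Z(v,z)}\,\Delta_v(y)\,\mu(dy).$$
Since $K$ is monotone, $\Delta_v(y)$ does not change sign as $v$ varies. So
$$\int\omega(v)|\Delta_v(y)|\,dv=\big|\bar K(\|y-z\|)-\bar K(\|y\|)\big|\le C\rho\big(\sigma^{-1}I_S+I_{\mathbb B(0,1)}\big).$$
The right side has $\mu$-integral at most $C\rho M\bar Z$. Replacing the fraction in the identity by $(y-\bar T)/\bar Z$ therefore costs at most $C\rho\sigma M^2\le C\rho\sigma^{1/2}$.

It remains to replace $\bar K(\|y-z\|)-\bar K(\|y\|)$ by its linear term $\bar Zk_0(y)\langle y,z\rangle/\|y\|^2$. For $\sigma\le\|y\|\le e^{2\sigma}$ the error is at most $C\rho^2/\sigma^2\le C\rho\sigma$. For $\|y\|<\sigma$ it is zero in Case I. In Case II it is at most $C\rho$, while $\mu(\mathbb B(0,\sigma))\le C\sigma\bar Z$ by iterating $A_3$. This proves (A.8).

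Now suppose that $|s-t|\le m/20$ and that all the $s-c_i$ are good. By (A.3) and admissibility, $\|b_{e^{-s-v}}(z)\|\le2je^{-s-5m}\le\rho\sigma^{1/2}$ for $|v|\le\sigma$ and $z\in\{0,z_1,\dots,z_N\}$. We combine (A.8) at the scales $s-c_i$ with the weights $g_i$ and get
$$\Big\|\sum_ig_iJ_{s-c_i}z_k-z_k\Big\|\le C\rho\sigma^{1/2}.$$
We have $\operatorname{tr}(PJ)=\sum_k\langle z_k^*,Jz_k\rangle$ for every operator $J$, and $\|z_k^*\|\le\rho^{-1}\sigma^{-1/4}$. Thus
$$\sum_ig_if(s-c_i)\ge N(1-C\sigma^{1/4}).\tag{A.9}$$

*Step 4: averaging.* Let $\Psi$ be the measure with density $\psi(s-t)$ on $[t-m/20-c_B,\,t+m/20]$. For large $a$, both $\sigma^{1/8}$ and $e^{-\epsilon m/20}$ are at most $e^{-4\ell}$. By (A.5), all terms below that come from the ends of this interval are then $O(e^{-3\ell})$. The same holds for $\Psi\{F>M\}\le Ce^\ell/M$.

Put $f^*=fI_{\{F\le M\}}$, so that $|f^*|\le C\min(M,D+1)$. We integrate $\sum_ig_if^*(s-c_i)$ against $\psi_0(s-t)$ over $|s-t|\le m/20$. The set on which some $s-c_i$ is not good has weight at most $C\Psi\{F>M\}$. By (A.9),
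$$N(1-Ce^{-3\ell})\le\int f^*\,d\Psi+CM\,\Psi\{F>M\}+Ce^{-3\ell}.$$
By (A.7), and because $Q\ge0$,
$$\int f^*\,d\Psi\le\int Q\,d\Psi-\int(Q-M)_+\,d\Psi+\varepsilon'_\ell+Ce^{-3\ell}.$$

We now choose $M$ so that the negative term absorbs $CM\Psi\{F>M\}$. Let $R(M)=\int(F-M)_+\,d\Psi+e^{-3\ell}$. Then $-R'(M)=\Psi\{F>M\}$ almost everywhere. Over the allowed range, $\log R$ decreases by at most $5\ell$, while $\log M$ increases by $a\ell/32$. So some $M$ satisfies
$$M\,\Psi\{F>M\}\le\frac{160}aR(M)\le\frac{480}a\int(Q-M)_+\,d\Psi+Ce^{-3\ell}.$$
The second step is Jensen's inequality for the mean in the definition of $F$. For large $a$ we conclude that
$$N(1-Ce^{-3\ell})\le\int Q\,d\Psi+\varepsilon'_\ell+Ce^{-3\ell}.$$

Finally we integrate by parts twice. The second form in (A.6) and $|\psi'|\le\psi$ give $\int Q\,d\Psi\le\int D\,d\Psi+Ce^{-3\ell}$. By (A.5), $\int|H+\log\bar Z|\,d\Psi\le C\sigma e^\ell$, and hence $\int D\,d\Psi\le I_m(t)+Ce^{-3\ell}$. Since $I_m(t)\le e^\ell$, we arrive at $N\le I_m(t)+\varepsilon'_\ell+Ce^{-2\ell}$. $\Box$

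#### The dimension stays bounded

By Fubini's theorem,
$$\int_s^{s'}I_m=\int_{|v|\le m/10}\psi(v)\big(H(s'+v)-H(s+v)\big)\,dv.$$
Since $\int|v|\psi(v)\,dv\le C$, Lemma A.2 gives
$$\int_s^{s'}I_m\le\int_s^{s'}d_\ell+C(N_*+\ell),\tag{A.10}$$
provided that $d_\ell\le N_*\le e^\ell$ on $[s-m/5,s'+m/5]\subset[0,2e^\ell]$.

Let $\mathcal P(\ell,N,t_0)$ denote the following statement about integers $\ell,N,t_0$:
$$N\le e^{\ell/2},\qquad\Lambda(t_0)\ge e^{\ell/4},\qquad\Lambda(t_0+10m)\le e^{\ell/2},\qquad d_\ell\le N\ \text{ on }[t_0,t_0+10m].$$

*Start of the iteration.* For infinitely many $\ell$, the interval $\{e^{\ell/4}\le\Lambda\le e^{\ell/2}\}$ is longer than $20m$. In Case II its length is $5m/\delta$. In Case I these intervals, for $\ell=2^k$, cover a half-line, so the contrary would contradict $\Lambda(s)\le e^{o(s)}$. On the last three quarters of such an interval, Lemma A.3 gives $d_\ell\le\frac12e^{\ell/2}+1$. Hence $\mathcal P(\ell,N,t_0)$ holds for some arbitrarily large $\ell$.

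*Iteration step.* Assume $\mathcal P(\ell,N,t_0)$. Let $t_1$ be the largest integer with $\Lambda(t_1)\le e^\ell$, and put
$$N'=\lfloor N(1+1/\ell)+1/2\rfloor,\qquad N_*=2N+1.$$
We claim that
$$d_{2\ell}(\tau)\le N'\qquad\text{for all integers }\tau\in[t_0+10m,\,t_1+1].\tag{A.11}$$

We use induction on $\tau$, so we may assume that $d_\ell\le N_*$ on $[t_0,\tau)$. All $t\in[t_0+m,\tau-m]$ are $\ell$-admissible. Also $\varepsilon_\ell t_1\le\ell$, because $t_1\le e^\ell$ in Case I and $t_1\le q\ell/\delta$ in Case II.

By Lemma A.3, $d_\ell(t+2m)\le I_m(t)+\varepsilon_\ell$. We integrate this over $t\in[t_0+m,\tau-3m]$ and use (A.10):
$$\int_{t_0+3m}^{\tau-m}d_\ell\le\int_{t_0+m}^{\tau-3m}d_\ell+C(N_*+\ell).$$
The common part of the two integrals cancels, which leaves
$$\int_{\tau-3m}^{\tau-m}d_\ell\le2mN+C(N_*+\ell).$$
Now apply Lemma A.3 with $t'=\tau$, average over $t\in[\tau-3m,\tau-m]$, and use (A.10) again. For large $a$ and $\ell$ we get
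$$d_{2\ell}(\tau)\le N+\frac{C(N_*+\ell)}{a\ell}+\varepsilon_\ell\le N\Big(1+\frac1\ell\Big)+\frac12 .$$
This proves (A.11).

Next, $\Lambda>e^{\ell/2}$ on $[t_1-20m,t_1]\cap[t_0+2,\infty)$. In Case II this is immediate. In Case I it holds because $\Lambda(t_1+1)>e^\ell$, while by Lemma A.2 the increase of $\Lambda$ from such a point to $t_1+1$ is at most $CmN_*=o(e^\ell)$. In particular $t_0+10m<t_1-20m$. Hence $\mathcal P(2\ell,N',t_1-20m)$ holds.

*Result of the iteration.* We obtain $\ell_k=2^k\ell_0$ and nondecreasing integers $N_k$ with $N_{k+1}\le N_k(1+1/\ell_k)+1/2$. So $N_k=O(k)$. Then $N_k/\ell_k<1/2$ for large $k$, and $N_k$ is eventually equal to a constant $N_\infty$.

The intervals $[t_0+10m,t_1]$ of successive steps are adjacent and cover a half-line. Lemma A.2 applies on each of them. The errors $60(N_\infty+\ell_k)$ accumulated up to time $t$ are $O(t)$, since the $k$-th interval starts after $10a\ell_k$. Together with (A.11) and $t_1\le e^\ell$, this gives
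$$H(t)=O(t),\qquad\beta_{N_\infty}(t)<t^{-6}\quad\text{for all large integers }t.\tag{A.12}$$

Assumption $A_3$ implies $H(t)/t\to\infty$. So $\mu(A)=0$ in Case II, and Theorem 3.3 is proved. $\Box$

#### Tangent spaces and densities in Case I

By (A.12), $\Lambda(t)$ has the order of $t$. From now on let $\ell=\ell(t)=\lceil\frac32\log t\rceil$ and $m=m(t)=a\ell(t)$. For large $t$, all points of $[t-m,t+m]$ are $\ell$-admissible, and $d_\ell\le N_\infty$ there.

*The exact dimension.* For $N\le N_\infty$, call an integer $t$ *$N$-flat* if $\beta_N(t)\le e^{-m(t)/32}$. Let $t$ be large and $N$-flat. Since $\beta_N(t+i)\le e^i\beta_N(t)$ for $i\ge 0$, we have $d_\ell\le N$ on $[t,t+m/64]$. By (A.10), and because $a$ is large, some $s$ in this interval has $I_m(s)\le N+1/2$. Lemma A.3 then gives
$$\beta_N(t')\le e^{-m(t)/16}\qquad\text{for all }t'\in[t+\tfrac32m,\,t+4m].$$

The integers in this range are again $N$-flat. So are all larger integers $\tau$, by induction, applying the same argument at $\tau-2m(\tau)$. For $N=N_\infty$ the argument needs no flatness assumption, since $d_\ell\le N_\infty$ is already known.

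Let $N$ be the least number for which there are infinitely many $N$-flat integers. Then, for all large integers $t$,
$$\beta_N(t)\le e^{-m(t)/17}\qquad\text{and, if }N\ge1,\qquad\beta_{N-1}(t)>e^{-m(t)/32}.\tag{A.13}$$
If $N=0$, then $x$ is isolated in $A$. There are only countably many such points, and each is a piece. So assume $N\ge1$.

*The tangent space.* Choose $N$-dimensional subspaces $V_t$ such that $(A-x)\cap\mathbb B(0,e^{-t})$ lies within $2e^{-t-m(t)/17}$ of $V_t$. Let $W$ be the span of the vectors given by (A.4) at scale $t+1$. By (A.13), every unit vector of $W$ lies within $O(t^{-2})$ of both $V_t$ and $V_{t+1}$.

These three spaces have the same dimension, so the projections onto $V_t$ and $V_{t+1}$ differ by $O(t^{-2})$ in norm. Hence $V_t$ converges to an $N$-dimensional subspace $V_x$, and
$$\operatorname{dist}(z-x,V_x)=o(\|z-x\|)\qquad\text{as }z\to x\text{ in }A.\tag{A.14}$$

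*The lower density.* By (A.13) and Lemma A.3, for all large $t$,
$$N\le\int\psi(s-t)\,dH(s)+t^{-3/2}.$$
Integrating in $t$ shows that $\int\psi(v)H(t+v)\,dv-Nt$ is bounded below. By Fatou's lemma, $H(t)-Nt$ cannot tend to $-\infty$. This means that
$$\liminf_{h\to0}h^{-N}L_x(h)<\infty.\tag{A.15}$$

*Conclusion.* Fix a countable dense family of subspaces in each dimension. By (A.14), there are an $N$-dimensional member $V$ and an integer $i$ such that
$$\operatorname{dist}(z-x,V)\le\|z-x\|/2\qquad\text{for all }z\in A\cap\mathbb B(x,1/i).$$
Split the points $x$ that share the pair $(V,i)$ into countably many sets of diameter at most $1/i$. On each set the projection onto $V$ has a Lipschitz inverse. By Kirszbraun's extension theorem, the set lies in a Lipschitz graph $\Gamma$ over $V$.

Let $\Gamma'$ be the Borel set of points of $\Gamma$ that satisfy (A.15). The projection of $\mu|_{\Gamma'}$ to $V$ has finite lower Lebesgue density at almost all of its points. Such a measure is absolutely continuous (Mattila, 1995, Theorem 2.12). So $\Gamma'$ is a piece.

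Countably many pieces therefore cover almost all of $A$. Hence $\mu(A\setminus\mathcal M)=0$, which proves Theorem 3.2. $\Box$

### A.4 Proof of Corollary 3.4

If $\Theta_\chi$ is not meagre, then for some rational $\delta>0$ a nonmeagre set of $\theta$ satisfies $\langle\theta,b_h(\chi)\rangle=O(h^{1+\delta})$. The Banach–Steinhaus theorem gives $\|b_h(\chi)\|=O(h^{1+\delta})$. Part 2 now follows from Theorem 3.3.

By Theorem 3.1, almost every such $\chi$ satisfies $\Lambda_\chi(h)=O(h^{-\delta/q})$. So the hypothesis of Theorem 3.2 holds, which proves part 1. $\Box$

### A.5 Proof for Example 4.3

The coordinates of $\mathcal X$ are independent and uniform on circles of radii $\rho_j=2^{-j}$ in orthogonal planes. Let $U_j$ be the squared distance from $\chi$ in the $j$-th plane. Its distribution function is
$$G_j(u)=\frac2\pi\arcsin\min\Big(1,\frac{\sqrt u}{2\rho_j}\Big).$$
Let $d\sim\log_2(1/h)$ be the number of $j$ with $2\rho_j>h$.

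For $j\le d$, the density of $U_j$ on $(0,h^2]$ is $u^{-1/2}$ times an increasing function. By scaling, the distribution function $F$ of a sum of $k$ of these variables satisfies
$$F(\alpha u)\le\alpha^{k/2}F(u)\qquad\text{for }0\le\alpha\le1,\ u\le h^2.$$
Adding an independent nonnegative variable preserves this inequality. Hence $L_\chi(sh)\le s^dL_\chi(h)$, which gives $A_3$.

Now apply the inequality to $\sum_{i\ne j}U_i$, and put $u_0=h^2/d$. For $1\le k\le d$,
$$P\big(ku_0<U_j\le(k+1)u_0\ \big|\ \|\mathcal X-\chi\|\le h\big)\le\frac{G_j((k+1)u_0)}{G_j(u_0)}\Big(\frac{d-k}{d-1}\Big)^{(d-1)/2}\le C\sqrt k\,e^{-k/2}.$$
So the conditional mean of $U_j$ is at most $\min(Cu_0,4\rho_j^2)$. By reflection symmetry, the component of $T_h(\chi)-\chi$ in the $j$-th plane has length equal to this mean divided by $2\rho_j$. Therefore
$$\|T_h(\chi)-\chi\|^2\le C\sum_j\min(u_0^2/\rho_j^2,\rho_j^2)\le Ch^2/d.$$

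Finally, $\sum_{j>d+1}U_j\le h^2/3$. Hence $L_\chi(h)\ge\prod_{j\le d+1}G_j(h^2/(2d+2))$, which gives $\Lambda_\chi(h)=O(d^2)$. $\Box$
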